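# A Sharp Growth Threshold for the Lipschitz-Type Constants in a Self-Adaptive Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial subgradient extragradient method of Yordsorn, Kumam, ur Rehman and Ibrahim selects its stepsizes without a line search, and its convergence theorem assumes a Lipschitz-type condition on the whole Hilbert space. We determine how far this assumption can be weakened when the constant $L(R)$ may grow with the radius $R$ of the ball on which it holds. We keep the usual convexity and continuity assumptions and the original range of the inertia and of the stepsize parameter $\mu$, with relaxation parameters bounded away from zero. For every nondecreasing bound with $\ln L(R)=O(\sqrt{\ln R})$, an integral test decides between two alternatives. Either the method converges weakly on every solvable pseudomonotone problem obeying the bound, or there is a strongly monotone problem on the real line, obeying it up to a constant factor, on which the method diverges from all large starting points. For $L(R)=O(\exp(b\sqrt{\ln R}))$, the first alternative holds if and only if $b^2<4\min\{\ln(2/\mu),2\ln(1/\mu)\}$. We also find the second term of this threshold, and we treat the norm-ratio stepsize rule for variational inequalities.

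**Keywords:** equilibrium problem; Lipschitz-type condition; self-adaptive stepsize; weak convergence; sharp threshold; variational inequality

## 1. Introduction

The equilibrium problem [1,2] gives a common format to variational inequalities, minimization problems and non-cooperative games. Korpelevich's extragradient method [3] was carried over to this format in [4,5], and Censor, Gibali and Reich [6] showed, for variational inequalities, that its second subproblem can be posed over a half-space. With a fixed stepsize, such methods need the constants in Mastroeni's Lipschitz-type condition [7].

Self-adaptive rules [8–10] remove this need. They accept the current step, however long it was, and use its outcome to shorten the next one. Yordsorn, Kumam, ur Rehman and Ibrahim [11] combined the rule of Hieu, Quy and Vy [10] with inertia and relaxation, and Boţ, Sedlmayer and Vuong [12] studied a related forward–backward–forward scheme. The constants need not be known in these results, but one set of constants must be valid everywhere. This already excludes the operator $x\mapsto x\ln(e+|x|)$.

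Other algorithms are available when there is no global constant. Locally Lipschitz monotone operators are handled without a line search by Malitsky [13] and by Ou, Themelis and Latafat [14]. Shen and Kılınç-Karzan [15] use an adaptive extragradient rule in the globally Lipschitz case and turn to backtracking in the local case. Stepsizes designed for generalized smoothness appear in [16–19]. On the negative side, Yang, Li, Fatkhullin and He [20] show that gradient descent with untuned, prescribed stepsizes can suffer an exponentially large transient on a globally smooth problem. To our knowledge, it has not been determined how much growth of the constants the rules of [8–12] can themselves tolerate.

In this paper, we answer this question for the algorithm of [11]. Let $\mu$ be the parameter in its stepsize rule, and put
$$\kappa=\min\{\ln(2/\mu),\ 2\ln(1/\mu)\}.\tag{1}$$
Let $L(R)$ bound the Lipschitz-type constant on the ball of radius $R$. We work under Assumption 1 and the parameter conditions (5) below. Theorems 1 and 2 give a necessary and sufficient condition for convergence on the whole class of problems defined by any nondecreasing bound with $\ln L(R)=O(\sqrt{\ln R})$. For instance, if
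$$\ln L(R)=2\sqrt{\kappa\ln R}\,\Big(1-\frac{\gamma}{(\ln\ln R)^2}\Big)+O(1),\qquad \gamma\ge0,$$
then convergence is guaranteed if and only if $\gamma>1/2$. Every polylogarithmic bound is therefore sufficient, and no bound $O(R^\varepsilon)$ with $\varepsilon>0$ is. The threshold does not involve the inertia or the relaxation. Convergence is proved for pseudomonotone bifunctions in any real Hilbert space, whereas the counterexamples are unconstrained, one-dimensional and strongly monotone. The two terms in (1) come from two different ways of escaping to infinity, and the worse of the two changes at $\mu=1/2$.

Section 2 introduces the integral test. Section 3 recalls the algorithm, proves the convergence and divergence theorems, and transfers them to the norm-ratio rule of [9,12]. Section 4 evaluates the test for explicit growth rates, and Section 5 concludes.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$. We write $B(x,R)$ for a closed ball, $B_R=B(0,R)$, and $\ln_+u=\ln\max\{1,u\}$.

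**Definition 1.** For $f:\mathbb H\times\mathbb H\to\mathbb R$, the solution set of the equilibrium problem is
$$EP(f,C)=\{q\in C: f(q,y)\ge0\ \ \forall y\in C\}.$$
The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. It is of *Lipschitz type with constant $L$* on a set $S$ if
$$f(x,z)\le f(x,y)+f(y,z)+\frac L2\big(\|x-y\|^2+\|y-z\|^2\big),\quad\forall x,y,z\in S.\tag{2}$$

Growth will be measured in the variable $p=\sqrt{\ln R}$.

**Definition 2.** A *growth function* is a nondecreasing $g:[0,\infty)\to[0,\infty)$ such that $g(p)\le Mp$ for all $p\ge1$, with some $M>0$. For $\kappa>0$ and measurable $k:[0,\infty)\to[1,\infty)$, let
$$E_k(p)=k(p)+\kappa\int_0^p\frac{u\,du}{k(u)}.$$
We call $g$ *$\kappa$-supercritical* if $E_k-g$ is bounded above for some $k$, and *$\kappa$-subcritical* otherwise.

A growth function that eventually dominates a supercritical one is supercritical.

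**Remark 1.** If $E_k=g$, the integral term $T$ satisfies $T'=\kappa p/(g(p)-T)$. This is the orbit equation of a Liénard system, and whether its orbits meet the curve $T=g(p)$ is a classical question [21,22]. For that planar problem, the constant $2\sqrt\kappa$ of Section 4 corresponds to Filippov's condition [21], and the logarithmic correction corresponds to Kneser's oscillation test [23]. Our contribution is the equivalence between the test and the convergence of the algorithm. We prove all the facts about the test that we use.

**Lemma 1** ([24]). *Let $e_n,c_n\ge0$ and $0\le\theta_n\le\theta<1$ satisfy $e_{n+1}\le e_n+\theta_n(e_n-e_{n-1})+c_n$ and $\sum c_n<\infty$. Then $\{e_n\}$ converges.*

**Lemma 2** ([25]). *Let $\emptyset\ne S\subset\mathbb H$. If $\lim\|x_n-q\|$ exists for each $q\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

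The next lemma shows that the test absorbs shifts of the argument and even leaves a margin. It allows the upper and lower bounds to meet exactly.

**Lemma 3.** *Let $g$ be a growth function. Suppose that $E_k(p)\le g(p+D)+c$ for all $p\ge0$, with some $k$ and some $D,c\ge0$. Then $g$ is $\kappa$-supercritical. Moreover, there are $\alpha\in(0,1)$ and a measurable $k_*\ge1$ such that, for all large $p$,*
$$k_*(p)\ge p^\alpha,\qquad E_{k_*}(p)\le g(p-M)-p^\alpha.\tag{3}$$

**Proof.** Both $k(p)$ and $I(p)=\int_0^pu\,du/k(u)$ are $O(1+p)$. Since
$$\int_{2^j}^{2^{j+1}}\frac{du}{k(u)}\le2^{-j}I(2^{j+1})=O(1),\quad j\ge0,$$
we have $\int_0^pdu/k(u)=O(\ln p)$ as $p\to\infty$.

Set $h=D+M$. Let $k_1(p)=1$ for $p<h$ and $k_1(p)=k(p-h)$ for $p\ge h$. For large $p$,
$$E_{k_1}(p)=\frac{\kappa h^2}2+E_k(p-h)+\kappa h\int_0^{p-h}\frac{du}{k(u)}\le g(p-M)+O(\ln p).\tag{4}$$
Choose $N$ with $k_1(u)\le Nu$ for $u\ge1$, and $\alpha\in(0,1)$ with $3\alpha N(N+1)\le\kappa$. Put $k_*(p)=k_1(p)+p^\alpha$. For $u\ge1$,
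$$\frac{\kappa u}{k_1(u)}-\frac{\kappa u}{k_*(u)}=\frac{\kappa u^{1+\alpha}}{k_1(u)k_*(u)}\ge3\alpha u^{\alpha-1}.$$
Thus $E_{k_*}(p)\le E_{k_1}(p)-2p^\alpha+3$ for $p\ge1$, and (4) gives (3). Since $E_{k_*}$ is bounded on bounded intervals, $E_{k_*}-g$ is bounded above. $\square$

## 3. Main Results

**Assumption 1.** Let $g$ be a growth function. We impose the following conditions on $f$:

- **(A1)** $f(x,x)=0$ on $C$, $f$ is pseudomonotone on $C$, and $EP(f,C)\ne\emptyset$.
- **(A2)** There is $A>0$ such that, for every $R\ge1$, $f$ is of Lipschitz type on $B_R$ with constant $L(R)=A\exp g(\sqrt{\ln R})$.
- **(A3)** $\limsup f(u_n,y)\le f(u,y)$ whenever $y,u_n\in C$ and $u_n\rightharpoonup u$.
- **(A4)** $f(x,\cdot)$ is convex and continuous on $\mathbb H$ for each $x\in\mathbb H$.

The parameters satisfy
$$0\le\theta_n\le\theta_{n+1}\le\theta<\sqrt5-2,\qquad 0<\mu<\bar\mu:=\frac{1-4\theta-\theta^2}{(1-\theta)^2},\qquad 0<\beta\le\beta_n\le1.\tag{5}$$
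In particular, $\theta<1/4$ and $\bar\mu\le1$. Unless stated otherwise, $\kappa$ is given by (1).

**Algorithm 1** ([11]). Take $x_{-1},x_0\in\mathbb H$ and $\xi_0>0$. For $n\ge0$, do the following.

**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and
$$y_n=\arg\min_{y\in C}\{\xi_nf(w_n,y)+\tfrac12\|w_n-y\|^2\}.$$
Stop if $y_n=w_n$.

**Step 2.** Take $v_n\in\partial_2f(w_n,y_n)$ such that $w_n-\xi_nv_n-y_n$ is normal to $C$ at $y_n$. Put
$$T_n=\{z:\langle w_n-\xi_nv_n-y_n,z-y_n\rangle\le0\},\qquad z_n=\arg\min_{y\in T_n}\{\xi_nf(y_n,y)+\tfrac12\|w_n-y\|^2\}.$$

**Step 3.** Put $x_{n+1}=(1-\beta_n)w_n+\beta_nz_n$.

**Step 4.** Let $d_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n)$. Keep $\xi_{n+1}=\xi_n$ if $d_n\le0$. Otherwise put
$$\xi_{n+1}=\min\Big\{\xi_n,\ \frac{\mu(\|w_n-y_n\|^2+\|z_n-y_n\|^2)}{2d_n}\Big\}.$$

**Remark 2.** The global condition of [11] is (A2) with $g=0$. We have made explicit three points on which the proof in [11] relies. First, convexity is required on $\mathbb H$, because $z_n$ may lie outside $C$. Second, $v_n$ is a subgradient supplied by the optimality condition for $y_n$, so that $C\subset T_n$. Third, $\beta_n$ is bounded away from zero; with summable $\beta_n$, the iteration can stall even for $f(x,y)=x(y-x)$ on $\mathbb R$.

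The definition of $T_n$ and the optimality of $z_n$ give, for all $u\in T_n$,
$$\xi_n\big(f(w_n,u)-f(w_n,y_n)\big)\ge\langle w_n-y_n,u-y_n\rangle,\tag{6}$$
$$\xi_n\big(f(y_n,u)-f(y_n,z_n)\big)\ge\langle w_n-z_n,u-z_n\rangle.\tag{7}$$
By (6), the algorithm can stop only at a solution. In Lemmas 4–7, we suppose that it does not stop, that Assumption 1 and (5) hold, and that $q\in EP(f,C)$. We write
$$a_n=\|w_n-y_n\|,\qquad r_n=\frac{\|z_n-y_n\|}{a_n},\qquad\mu_n=\frac{\mu\xi_n}{\xi_{n+1}}.$$
Step 4 implies
$$2\xi_nd_n\le\mu_n(1+r_n^2)a_n^2.\tag{8}$$

**Lemma 4.** *We have $\xi_nd_n\ge r_n^2a_n^2$, and hence $\mu_n\ge2r_n^2/(1+r_n^2)$. Moreover,*
$$\|z_n-q\|^2\le\|w_n-q\|^2-(1-\mu_n)(1+r_n^2)a_n^2.\tag{9}$$

**Proof.** Adding (6) with $u=z_n$ to (7) with $u=y_n$ gives $\xi_nd_n\ge\|z_n-y_n\|^2$. The bound on $\mu_n$ follows from (8).

Inequality (9) is Lemma 6 of [11]. To obtain it, take $u=q$ in (7) instead and use $f(y_n,q)\le0$. This gives
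$$2\xi_nd_n\ge2\langle w_n-y_n,z_n-y_n\rangle+2\langle w_n-z_n,q-z_n\rangle=(1+r_n^2)a_n^2+\|z_n-q\|^2-\|w_n-q\|^2.$$
Now apply (8). $\square$

When $\mu_n>1$, inequality (9) does not bound $z_n$. We obtain bounds valid for every stepsize by applying (2) at intermediate points.

**Lemma 5.** *Let $\rho>0$ and $\|w_n-q\|\le\rho$.*

*(i) If (2) holds on $B(q,\rho)$, then $a_n\le5\rho\max\{1,\xi_nL\}$.*

*(ii) If (2) holds on $B(y_n,a_n)$, then $r_n\le\max\{1,\xi_nL\}$.*

**Proof.** We omit the index $n$.

(i) Let $Y=\|y-q\|$. Since $a\le\rho+Y$, we may assume $Y>\rho$. The point $u=q+(\rho/Y)(y-q)$ lies in $C\cap B(q,\rho)$, and $f(u,q)\le0$. Thus (2) for the triple $(w,u,q)$ gives
$$f(w,q)-f(w,u)\le\tfrac52L\rho^2.$$
On the other hand, convexity and (6) give
$$\xi\big(f(w,q)-f(w,u)\big)\ge\frac{\rho\xi}Y\big(f(w,q)-f(w,y)\big)\ge\frac\rho Y\langle w-y,q-y\rangle\ge\rho(Y-\rho).$$
Hence $a\le\rho+Y\le(2+\frac52\xi L)\rho$.

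(ii) Suppose that $r>1$, and let $u=y+(z-y)/r$. Then $u\in T_n$ and $\|u-y\|=a$. By (6),
$$\xi\big(f(w,u)-f(w,y)\big)\ge r^{-1}\langle w-y,z-y\rangle.$$
By convexity, $f(y,y)=0$ and (7),
$$-\xi f(y,u)\ge-r^{-1}\xi f(y,z)\ge r^{-1}\langle w-z,y-z\rangle.$$
Adding these inequalities and using (2) for $(w,y,u)$ yields $\xi La^2\ge r^{-1}\|z-y\|^2=ra^2$. $\square$

The next lemma bounds the expansion in one iteration by the reduction of the stepsize that it causes.

**Lemma 6.** *There are constants $D\ge0$ and $c_0\ge1$, depending only on $A,M,\xi_0,\mu$, with the following property. Suppose that $\xi_{n+1}<\xi_n$, $p\ge1$ and $\rho:=e^{p^2}\ge\max\{\|q\|,\|w_n-q\|\}$. Put*
$$h=g(p+D)+\ln\frac{A\xi_n}\mu,\qquad\delta_n=\min\Big\{\kappa,\ \ln\frac{\xi_n}{\xi_{n+1}}\Big\}.$$
*Then $h>0$ and*
$$\|z_n-q\|\le c_0\,\rho\exp(2h\delta_n/\kappa).\tag{10}$$

**Proof.** Write $K(R)=\max\{1,\xi_nL(R)\}$, and set
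$$R_1=2\rho,\qquad R_2=6K(R_1)R_1,\qquad R_3=K(R_2)R_2.$$
Since $B(q,\rho)\subset B_{R_1}$, Lemma 5(i) gives $a_n\le5\rho K(R_1)$. Therefore $\|y_n\|+a_n\le\|w_n\|+2a_n\le R_2$. Lemma 5(ii) now gives $r_n\le K(R_2)$, so $w_n,y_n,z_n\in B_{R_3}$.

Let $2D_1=M+\ln(6\max\{1,\xi_0A\})$. Each passage in $\rho\to R_1\to R_2\to R_3$ multiplies a radius $e^{u^2}$, $u\ge1$, by at most $e^{2D_1u}$, and so increases $u$ by at most $D_1$. Thus $R_3\le e^{(p+D)^2}$ with $D=3D_1$.

Consequently, (2) holds for $(w_n,y_n,z_n)$ with $L=Ae^{g(p+D)}$. Step 4 gives $\xi_n>\xi_{n+1}\ge\mu/L$, so $h>0$. Also $K(R_1),K(R_2)\le e^h$. It follows that
$$r_n\le e^h,\qquad\|z_n-q\|\le\rho+(1+r_n)a_n\le11\rho\,e^h\max\{1,r_n\}.\tag{11}$$

Take $\bar r=\max\{1,\sqrt{2/\kappa}\}$ and $c_0=11\max\{\bar r,e^{1/\kappa}\}$. There are three cases.

If $\mu_n\le1$, then (9) gives $\|z_n-q\|\le\rho$.

If $\mu_n>1$ and $r_n\le\bar r$, then $\ln(\xi_n/\xi_{n+1})>\ln(1/\mu)\ge\kappa/2$. Hence $\delta_n\ge\kappa/2$, and (11) gives (10).

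If $r_n>\bar r$, Lemma 4 gives
$$\ln(\xi_n/\xi_{n+1})\ge\ln(2/\mu)-\ln(1+r_n^{-2})\ge\kappa-r_n^{-2}.$$
Since $h\ge\ln r_n$ and $\kappa r_n^2\ge2$, we get
$$\frac{2h\delta_n}\kappa\ge h+h\Big(1-\frac2{\kappa r_n^2}\Big)\ge h+\ln r_n-\frac{2\ln r_n}{\kappa r_n^2}\ge h+\ln r_n-\frac1\kappa.$$
Again (11) gives (10). $\square$

Fix $\mu'\in(\mu,\bar\mu)$. Call an index $n$ *regular* if $\mu_n\le\mu'$, and *exceptional* otherwise. Regular indices are handled by the energy of [11,24]. Let $m_n=\max\{\|x_n-q\|,\|x_{n-1}-q\|\}$, and note that $\|w_n-q\|\le2m_n$.

**Lemma 7.** *If $n'\ge n$ and all indices in $[n,n')$ are regular, then $m_{n'}\le2m_n$. If all large indices are regular, then $\sum\|x_{n+1}-x_n\|^2<\infty$ and $\lim\|x_n-q\|$ exists.*

**Proof.** Let $\nu=(1-\mu')/2$. The inequality $\mu'<\bar\mu$ is equivalent to
$$\epsilon:=\nu(1-\theta)^2-\theta(1+\theta)>0.$$
Write $e_i=\|x_i-q\|^2$ and $\Delta_i=\|x_i-x_{i-1}\|^2$. For regular $i$, inequality (9) gives $\|z_i-q\|^2\le\|w_i-q\|^2-\nu\|z_i-w_i\|^2$. By convexity and $\beta_i\le1$,
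$$e_{i+1}\le\|w_i-q\|^2-\nu\|x_{i+1}-w_i\|^2.$$
We also have
$$\|w_i-q\|^2=(1+\theta_i)e_i-\theta_ie_{i-1}+\theta_i(1+\theta_i)\Delta_i,$$
$$\|x_{i+1}-w_i\|^2\ge(1-\theta_i)\Delta_{i+1}-\theta_i(1-\theta_i)\Delta_i.$$
With $P_i=\theta_i(1+\theta_i)+\nu\theta_i(1-\theta_i)\in[0,\frac12]$, these relations yield
$$e_{i+1}\le e_i+\theta_i(e_i-e_{i-1})+P_i\Delta_i-\nu(1-\theta_i)\Delta_{i+1}.\tag{12}$$
Since $\theta_i\le\theta_{i+1}\le\theta$, we have $\nu(1-\theta_i)-P_{i+1}\ge\epsilon$. Hence $\Psi_i=e_i-\theta_ie_{i-1}+P_i\Delta_i$ satisfies
$$\Psi_{i+1}\le\Psi_i-\epsilon\Delta_{i+1}.\tag{13}$$

As $\Psi_n\le3m_n^2$, we obtain $e_i\le3m_n^2+\frac14e_{i-1}$ for $n\le i\le n'$. Induction gives $e_i\le4m_n^2$, which proves the first assertion. If all large indices are regular, then $\{x_i\}$ is bounded, so $\{\Psi_i\}$ is bounded below. Now (13) gives $\sum\Delta_i<\infty$, and Lemma 1 applies to (12). $\square$

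**Theorem 1.** *Let (5) hold, and let $f$ satisfy Assumption 1 with a $\kappa$-subcritical growth function $g$. Then, for all $x_{-1},x_0\in\mathbb H$ and $\xi_0>0$, Algorithm 1 either stops at a solution or generates sequences $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ that converge weakly to a common point of $EP(f,C)$.*

**Proof.** Suppose that the algorithm does not stop, and fix $q\in EP(f,C)$. We first show that only finitely many indices are exceptional.

Assume instead that the exceptional indices are $n_1<n_2<\cdots$. At each of them the stepsize decreases, and
$$\delta_{n_j}\ge\delta_*:=\min\{\kappa,\ln(\mu'/\mu)\}>0.$$
Take $D,c_0$ from Lemma 6, and put $c_*=1+\kappa\ln(4c_0)/(2\delta_*)$. Choose $p_1\ge1$ with $e^{p_1^2}\ge\max\{\|q\|,2m_{n_1}\}$. Define recursively
$$h_j=g(p_j+D)+\ln\frac{A\xi_{n_j}}\mu,\qquad k_j=h_j+c_*,\qquad p_{j+1}=\Big(p_j^2+\frac2\kappa k_j\delta_{n_j}\Big)^{1/2}.$$

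We claim that $p_j\ge p_1$ and $2m_{n_j}\le e^{p_j^2}$ for all $j$. If this holds for $j$, Lemma 6 applies at $n_j$ with $p=p_j$. It gives $h_j>0$, so $k_j\ge1$ and $p_{j+1}>p_j$. The point $x_{n_j+1}$ lies between $w_{n_j}$ and $z_{n_j}$. Therefore Lemma 7 and (10) give
$$2m_{n_{j+1}}\le4m_{n_j+1}\le4c_0\exp\Big(p_j^2+\frac2\kappa h_j\delta_{n_j}\Big)\le e^{p_{j+1}^2}.$$
This proves the claim. Moreover, $p_{j+1}^2-p_j^2\ge2\delta_*/\kappa$, so $p_j\to\infty$.

Define $k=1$ on $[0,p_1)$ and $k=k_j$ on $[p_j,p_{j+1})$. Then
$$\kappa\int_{p_j}^{p_{j+1}}\frac{u\,du}{k(u)}=\delta_{n_j},\qquad\sum_{i\le j}\delta_{n_i}\le\kappa+\ln\frac{\xi_0}{\xi_{n_j}}.$$
For $p\in[p_j,p_{j+1})$, the terms containing $\xi_{n_j}$ cancel, and we obtain
$$E_k(p)\le g(p+D)+\ln\frac{A\xi_0}\mu+c_*+\frac{\kappa p_1^2}2+\kappa.$$
Since $E_k$ is bounded on $[0,p_1)$, Lemma 3 shows that $g$ is supercritical. This is a contradiction.

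Thus all large indices are regular. By Lemma 7, $\lim\|x_n-q\|$ exists for every $q\in EP(f,C)$, and $\|x_{n+1}-x_n\|\to0$. Hence $\|w_n-x_n\|\to0$ and
$$\|z_n-w_n\|\le\beta^{-1}\|x_{n+1}-w_n\|\to0.$$
Inequality (9) then gives $(1+r_n^2)a_n^2\to0$. All the iterates lie in one ball $B_R$ with $R\ge1$, so $\xi_n\ge\min\{\xi_0,\mu/L(R)\}>0$.

For $u\in C$ and large $n$, relations (6)–(8) give
$$\xi_nf(y_n,u)\ge\langle w_n-y_n,z_n-y_n\rangle-\frac{\mu'}2(1+r_n^2)a_n^2+\langle w_n-z_n,u-z_n\rangle.$$
The right-hand side tends to zero, so $\liminf f(y_n,u)\ge0$. Since $y_n\in C$ and $\|x_n-y_n\|\to0$, condition (A3) shows that every weak sequential cluster point of $\{x_n\}$ belongs to $EP(f,C)$. Lemma 2 completes the proof. $\square$

We now show that subcriticality is also necessary.

**Theorem 2.** *Let $\mu\in(0,1)$, and let $g$ be a $\kappa$-supercritical growth function. There is a strongly monotone $F:\mathbb R\to\mathbb R$ with $F(0)=0$, depending only on $g$ and $\mu$, with the following properties.*

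*(i) For some $A>0$ and all $R\ge1$, $F$ is Lipschitz on $[-R,R]$ with constant $A\exp g(\sqrt{\ln R})$. The bifunction $f(x,y)=F(x)(y-x)$ satisfies Assumption 1 with $C=\mathbb H=\mathbb R$.*

*(ii) For all $\xi_0>0$ and $\beta\in(0,1]$ there is $X$ such that Algorithm 1, with any $\theta_n\ge0$ and $\beta_n\in[\beta,1]$, gives $x_n\to+\infty$ whenever $x_{-1}=x_0\ge X$.*

**Proof.** We construct a curve in the plane of positions and stepsizes, and show that the stepsize never falls below it.

*The curve.* Take $k_*$ and $\alpha$ from Lemma 3. For $s\ge0$, put
$$\ell(s)=g(\sqrt s),\qquad\tau(s)=\frac\kappa2\int_0^s\frac{d\sigma}{k_*(\sqrt\sigma)},\qquad\omega(s)=s^{\alpha/2},\qquad G=\ell-\tau-\omega.$$
Note that $E_{k_*}(\sqrt s)=k_*(\sqrt s)+\tau(s)$. If $s$ is large and $s\le\sigma\le s+2M\sqrt s$, then $\sqrt\sigma-M\le\sqrt s$. So (3) gives
$$k_*(\sqrt\sigma)\le g(\sqrt\sigma-M)-\tau(\sigma)-\omega(\sigma)\le G(s).$$
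Consequently, there is $s_*\ge\max\{1,4M^2/\kappa^2\}$ such that, for $s\ge s_*$,
$$\omega(s)\le G(s)\le M\sqrt s,\qquad\frac\kappa{2M\sqrt s}\le\tau'(s)\le\frac\kappa{2\omega(s)}\ \text{ a.e.},\tag{14}$$
$$\tau\big(s+\lambda G(s)\big)\ge\tau(s)+\frac{\lambda\kappa}2,\quad\forall\lambda\in[0,2].\tag{15}$$
In particular, $\tau(s)\to\infty$.

*The operator.* For $u\ge0$, define
$$F(u)=\int_0^ue^{\ell(\ln_+v)}\,dv.$$
Since $\ell$ is nondecreasing,
$$F(u)\ge\frac u2\,e^{\ell(\ln(u/2))},\quad\forall u\ge2.\tag{16}$$
If $\mu\le1/2$, extend $F$ as an odd function. If $\mu>1/2$, put
$$F(-u)=-u\,e^{\psi(\ln u)},\quad u>0,\tag{17}$$
where $\psi(s)=\tau(s)-\ln s$ for $s\ge s_*$ and $\psi(s)=\psi(s_*)$ for $s<s_*$.

By (14), $0\le\psi'\le\kappa/2$ a.e., and $\psi\le\ell$ on $[s_*,\infty)$. The derivative of $F$ at $-u$ in (17) is $e^\psi(1+\psi')$, evaluated at $\ln u$. In both cases, $F$ is therefore locally Lipschitz, and its derivative on $[-R,R]$ lies a.e. between a fixed positive constant and $Ae^{\ell(\ln R)}$ for a suitable $A$. The identity
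$$f(x,z)-f(x,y)-f(y,z)=(F(x)-F(y))(z-y)$$
gives (A2). The other conditions are immediate, and $EP(f,\mathbb R)=\{0\}$. This proves (i).

*The iteration.* Here $T_n=\mathbb R$, $y_n=w_n-\xi_nF(w_n)$ and $z_n=w_n-\xi_nF(y_n)$. Write $s_n=\ln(w_n/2)$ and $t_n=-\ln\xi_n$. We prove by induction that, if $s_0$ is large enough,
$$x_n\ge x_{n-1},\qquad s_n\ge s_0+n,\qquad t_n\le\tau(s_n).\tag{18}$$
This holds for $n=0$, since $\tau(s)\to\infty$. All the requirements on $s_0$ below depend only on $g,\mu,\beta,\xi_0$.

Assume (18), and abbreviate $s=s_n$, $G=G(s)$ and $\omega=\omega(s)$. By (16),
$$K:=\frac{\xi_nF(w_n)}{w_n}\ge\frac12e^{\ell(s)-t_n}\ge\frac12e^{G+\omega}\ge2.$$
Hence $u:=-y_n=(K-1)w_n\ge Kw_n/2\ge w_n$. In particular, the algorithm does not stop, and
$$\sigma:=\ln u\ge s+G+\omega-\ln2.\tag{19}$$
Put $\eta=\xi_n|F(-u)|/u$. Then $z_n=w_n+\eta u$ and $x_{n+1}=w_n+\beta_n\eta u\ge w_n\ge x_n$. Thus $w_{n+1}\ge x_{n+1}$, and
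$$s_{n+1}\ge\sigma+\ln\eta+\ln(\beta/2).\tag{20}$$
Also $\xi_nd_n=(z_n-y_n)^2$ and $r_n=1+\eta u/(w_n+u)\in[1,1+\eta]$. Step 4 therefore gives
$$\xi_{n+1}=\mu\xi_n\frac{1+r_n^{-2}}2\ge\mu\xi_n\max\Big\{\frac12,\ \frac1{1+\eta}\Big\}.\tag{21}$$

*Case 1: $\mu\le1/2$, so $\kappa=\ln(2/\mu)$.* Oddness, (16) and $u\ge w_n$ give $\eta\ge\frac12e^{G+\omega}$. By (19) and (20), for large $s_0$,
$$s_{n+1}\ge s+2G+2\omega+\ln(\beta/8)\ge s+2G.$$
Now (15) and (21) give $\tau(s_{n+1})\ge t_n+\kappa\ge t_{n+1}$.

*Case 2: $\mu>1/2$, so $\kappa/2=\ln(1/\mu)$.* By (17) and $\tau(\sigma)\ge\tau(s)\ge t_n$,
$$\eta=e^{\tau(\sigma)-t_n}/\sigma\ge1/\sigma.$$
Hence $s_{n+1}\ge\sigma':=\sigma-\ln(2\sigma/\beta)$. The last expression increases with $\sigma\ge1$, and the right-hand side of (19) is at most $2s$. Thus, for large $s_0$,
$$\sigma'\ge s+G+\omega-\ln(8s/\beta)\ge s+G+1.$$
Using (15) with $\lambda=1+1/G$, and then (14), we get
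$$\tau(s_{n+1})\ge t_n+\frac\kappa2+\frac\kappa{2M\sqrt s}.\tag{22}$$
On the other hand, (21) gives
$$t_{n+1}\le t_n+\frac\kappa2+\ln(1+\eta).\tag{23}$$

Suppose first that $\tau(\sigma)\le t_n+\kappa/2+1$. Then $\eta\le e^{\kappa/2+1}/s\le\kappa/(2M\sqrt s)$ for large $s_0$. By (22) and (23), $t_{n+1}\le\tau(s_{n+1})$.

Suppose next that $\tau(\sigma)>t_n+\kappa/2+1$. For large $s_0$, inequality (23) gives
$$e^{t_{n+1}}\le e^{t_n+\kappa/2}+\frac{e^{\tau(\sigma)+\kappa/2}}\sigma\le e^{\tau(\sigma)}\Big(\frac1e+\frac{e^{\kappa/2}}\sigma\Big)\le\frac12e^{\tau(\sigma)}.$$
Again for large $s_0$, we have $\sigma'\ge\sigma/2$, and (14) gives
$$\tau(\sigma)-\tau(\sigma')\le\frac{\kappa\ln(2\sigma/\beta)}{2\,(\sigma/2)^{\alpha/2}}\le\ln2.$$
Therefore $t_{n+1}\le\tau(\sigma)-\ln2\le\tau(\sigma')\le\tau(s_{n+1})$.

In both cases $s_{n+1}\ge s_n+1$, so (18) holds for $n+1$. Finally, $x_{n+1}\ge w_n=2e^{s_n}\to+\infty$. $\square$

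**Remark 3.** The two cases explain (1). In Case 1, both half-steps expand the iterate, and the stepsize is multiplied by about $\mu/2$. In Case 2, the operator is flatter on the negative axis. Near the curve $t=\tau(s)$, essentially only the first half-step expands the iterate, but the stepsize is multiplied by about $\mu$. Two iterations of the second kind cost less than one of the first exactly when $\mu^2>\mu/2$.

**Note:** For $f(x,y)=\langle F(x),y-x\rangle$ with $F:\mathbb H\to\mathbb H$, the equilibrium problem is a variational inequality, and
$$y_n=P_C(w_n-\xi_nF(w_n)),\qquad z_n=P_{T_n}(w_n-\xi_nF(y_n)),$$
where $P$ denotes the metric projection. Theorems 1 and 2 apply directly. In this setting, one can also use the norm-ratio rule of [9,12]:
$$\xi_{n+1}=\min\Big\{\xi_n,\ \frac{\mu\|w_n-y_n\|}{\|F(w_n)-F(y_n)\|}\Big\},\tag{24}$$
with $\xi_{n+1}=\xi_n$ if the denominator vanishes.

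**Corollary 1.** *Let (5) hold, replace Step 4 by (24), and put $\kappa=2\ln(1/\mu)$. Let $g$ be a growth function.*

*(i) Suppose that $g$ is $\kappa$-subcritical, that $F$ is Lipschitz on each $B_R$, $R\ge1$, with constant $A\exp g(\sqrt{\ln R})$, and that $f(x,y)=\langle F(x),y-x\rangle$ satisfies (A1) and (A3). Then the conclusion of Theorem 1 holds.*

*(ii) If $g$ is $\kappa$-supercritical, then the conclusion of Theorem 2 holds.*

**Proof.** (i) Conditions (A2) and (A4) hold. Since $d_n=\langle F(w_n)-F(y_n),z_n-y_n\rangle$, rule (24) gives $\xi_nd_n\le\mu_nr_na_n^2$. This implies (8), and together with $\xi_nd_n\ge r_n^2a_n^2$ it gives $\mu_n\ge r_n$. Also $\xi_{n+1}\ge\min\{\xi_n,\mu/L(R)\}$ whenever $w_n,y_n\in B_R$. Hence Lemmas 4, 5 and 7 remain valid, as does the proof of Lemma 6 up to (11).

It remains to check (10), for which we take $c_0=11/\mu$. If $\mu_n\le1$, use (9). If $\mu_n>1$ and $r_n\le1/\mu$, then $\delta_n\ge\kappa/2$ and (11) suffices. If $r_n>1/\mu$, then $\xi_n/\xi_{n+1}>\mu^{-2}$, so $\delta_n=\kappa$, and (11) gives $\|z_n-q\|\le11\rho e^{2h}$. The proof of Theorem 1 now applies unchanged.

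(ii) Use the extension (17) for every $\mu$. Rule (24) gives $\xi_{n+1}=\mu\xi_n/r_n\ge\mu\xi_n/(1+\eta)$, which is (23). Case 2 of Theorem 2 uses no other property of the rule, and it uses $\mu>1/2$ only through $\kappa=2\ln(1/\mu)$. $\square$

## 4. Examples

We now evaluate the test for explicit growth functions. Statements about Algorithm 1 are understood under Assumption 1 and (5).

**Example 1** (the threshold to second order). Let $\gamma\ge0$, and let $g_\gamma$ be a growth function with
$$g_\gamma(p)=2\sqrt\kappa\,p\Big(1-\frac\gamma{4\ln^2p}\Big)$$
for large $p$. Since $2\ln p=\ln\ln R$, this is the growth displayed in the Introduction. *It is $\kappa$-subcritical if and only if $\gamma>1/2$.*

**Proof.** Write $\zeta=1/(2\ln p)$. Take $k(p)=\sqrt\kappa\,p/(1-\zeta+2\zeta^2)$ for large $p$, and $k=1$ before that. For large $p$, the integrand $\kappa p/k(p)$ is the derivative of $\sqrt\kappa\,p(1-\zeta)$. Moreover,
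$$(1-\zeta+2\zeta^2)(1+\zeta-\zeta^2)=1+3\zeta^3-2\zeta^4\ge1.$$
Hence $E_k(p)\le\sqrt\kappa\,p(2-\zeta^2)+O(1)=g_{1/2}(p)+O(1)$. So $g_\gamma$ is supercritical for $\gamma\le1/2$.

Now let $\gamma>\gamma_1>\gamma_2>1/2$, and suppose that $E_k-g_\gamma$ is bounded above. With $x=\ln p$, define $\chi$ and $\phi$ by
$$k(p)=\sqrt\kappa\,p\,\chi(x),\qquad\kappa\int_0^p\frac{u\,du}{k(u)}=\sqrt\kappa\,p\,\phi(x).$$
Then $\phi$ is locally absolutely continuous, and $\phi'=1/\chi-\phi$ a.e. For large $x$, we have $\chi+\phi\le2-\gamma_1/(2x^2)$. Put $v=\phi-1+\gamma_1/(2x^2)$. Then $0<\chi\le1-v\le2$, and for almost all large $x$,
$$v'\ge\frac1{1-v}-1-v+\frac{\gamma_1}{2x^2}-\frac{\gamma_1}{x^3}\ge\frac{v^2}{1-v}+\frac{\gamma_2}{2x^2}.$$
Thus $v$ is eventually increasing and bounded, and $v'\ge v^2/2$ forces its limit to be $0$. In particular, $v\le0$ for large $x$.

Choose $\lambda<1$ with $2\lambda\gamma_2>1$. Eventually $1/(1-v)\ge\lambda$, so $V=xv$ satisfies
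$$xV'\ge V+\lambda V^2+\frac{\gamma_2}2\ge\frac{\gamma_2}2-\frac1{4\lambda}>0.$$
Hence $V\to+\infty$, which contradicts $V\le0$. $\square$

**Example 2** (the leading constant). *The function $g(p)=bp$, $b\ge0$, is $\kappa$-subcritical if and only if $b<2\sqrt\kappa$.* Indeed, it is eventually below $g_1$ if $b<2\sqrt\kappa$, and eventually at least $g_0$ otherwise.

For a concrete instance, take $C=\mathbb R$ and
$$F(x)=\int_0^x\exp\big(3\sqrt{\ln_+|v|}\big)\,dv.$$
This is the operator of Theorem 2, Case 1, for $g(p)=3p$. The experiments in [11] use $\theta_n=0.2$, $\beta_n=0.85$ and $\mu=0.22$. For these values, $\kappa\approx2.207<9/4$. Whatever $\xi_0$ is, Algorithm 1 therefore diverges from all sufficiently large starting points $x_{-1}=x_0$. If $\mu$ is changed to $0.21$, then $\kappa\approx2.254>9/4$, and the algorithm converges on the same problem from all starting points and for all $\xi_0$.

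**Example 3** (control along a sequence of radii). *A growth function with $\liminf_{p\to\infty}g(p)/p<\sqrt\kappa$ is $\kappa$-subcritical, and $\sqrt\kappa$ cannot be replaced by a larger number.* The critical constant for the lower limit is thus half of the one in Example 2.

**Proof.** Suppose that $E_k\le g+c$. Fix $P>0$, and put $S=g(P)+c$ and $T=E_k-k$. Almost everywhere on $[0,P]$,
$$\kappa p=k(p)T'(p)\le(S-T(p))T'(p).$$
Integration gives $\kappa P^2\le S^2$. Hence $g(P)\ge\sqrt\kappa P-c$ for all $P$, which proves the first assertion.

Given $b>\sqrt\kappa$, choose $\Gamma>1$ with $b=\sqrt\kappa\,\Gamma/(\Gamma-1)$. Let $P_0=0$ and $P_j=\Gamma^j$ for $j\ge1$. Put $g(0)=0$ and $k(0)=1$. On $(P_{j-1},P_j]$, define
$$g(p)=bP_j,\qquad k(p)=1+\sqrt{\kappa(P_j^2-p^2)}.$$
Then $g$ is a growth function with $\liminf g(p)/p=b$. On the same interval,
$$\kappa\int_{P_{j-1}}^p\frac{u\,du}{k(u)}\le\sqrt\kappa\Big(P_j-\sqrt{P_j^2-p^2}\Big).$$
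Therefore $E_k(p)\le1+\sqrt\kappa\sum_{i\le j}P_i\le1+g(p)$, and $g$ is supercritical. $\square$

## 5. Conclusions

Under the remaining conditions of Assumption 1 and (5), the global Lipschitz-type condition of [11] can be replaced by a condition on balls. Among nondecreasing bounds with $\ln L(R)=O(\sqrt{\ln R})$, the admissible ones are exactly the $\kappa$-subcritical ones. The same holds for the norm-ratio rule for variational inequalities, with $\kappa=2\ln(1/\mu)$. Every bound that eventually dominates $\exp(2\sqrt{\kappa\ln R})$ admits a divergent example, so larger growth requires a change in the method or an additional assumption. The counterexamples have an unbounded feasible set, and we make no claim of sharpness for bounded ones. Nor do we give a complete classification of irregular bounds for which $\ln L(R)/\sqrt{\ln R}$ is unbounded but has lower limit at most $2\sqrt\kappa$.
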